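# Mean square convergence of asynchronous iteration with independent random delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Strikwerda's probabilistic model for asynchronous iteration of an $N$ by $N$ system $(I-B)x=d$, in which the component and the delay are drawn independently at each step. For shared memory, Strikwerda proved mean square convergence when the expected delay is finite and $B^{\mathrm T}DB<D$ for a positive diagonal matrix $D$. For every delay distribution with finite mean, we replace the second hypothesis by a necessary and sufficient condition, for both shared and distributed memory. For shared memory we also give a condition, weaker than Strikwerda's, that implies convergence for all delay distributions. Conversely, if the iteration converges for all bounded delay distributions, then $B/4$ satisfies this condition. Strikwerda's condition can miss by a factor of order $\sqrt N$. For large matrices with independent centered normal or uniform entries, and equal update probabilities, the new condition reaches the threshold of the synchronous method.

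*AMS classification:* 65F10

*Keywords:* Asynchronous iteration; Random delays; Mean square stability

## 1. Introduction

Chazan and Miranker [10] showed that asynchronous iteration for $(I-B)x=d$ converges for all admissible choices of components and delays precisely when $\rho(|B|)<1$. Strikwerda [16] let these choices be random. His main result, Theorem 4.2 of [16], concerns shared memory. It says that the mean square errors have a finite sum if the expected delay is finite and $B$ satisfies the *weighting assumption*

$$B^{\mathrm T}DB<D\quad\text{for some positive diagonal matrix }D. \tag{1.1}$$

He left open the problem of finding conditions that are both necessary and sufficient.

Later work on randomized asynchronous methods has mostly supplied sufficient conditions and rates. Avron, Druinsky and Gupta [3] and Carson and Ma [9] treat positive definite systems with bounded delays. Hannah and Yin [11] treat nonexpansive maps, with step sizes that depend on the delays. Wu, Liu, Magnússon and Johansson [17] analyze a nonlinear form of the iteration studied here, for maps that are averaged or contractive in the Euclidean norm.

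Exact criteria are known in related settings. Bounded delays can be absorbed into a state vector whose dimension grows with the bound. Lale, Teke, Hassibi and Anandkumar [13] do this numerically, and state a closed criterion when there is no delay. Li, Lu and Su [15] give a criterion for bounded delays in mutually independent channels. In Strikwerda's model the delays may be unbounded, and the updates of different components are dependent, since exactly one occurs at each step.

We improve Strikwerda's theorem in two ways. For a given delay distribution with finite mean, Theorem 4.1 shows that an averaged form of (1.1) is necessary and sufficient. Since the delay distribution is seldom known, we then ask which matrices give convergence for all distributions. For shared memory, Theorems 5.1 and 5.3 answer this question to within a scaling of $B$ by 4, in every dimension and for all update probabilities.

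Several of our tools come from earlier work. The renewal equation for second moments follows Appleby, Mao and Riedle [1]; see also [2]. The map $\mathcal L$ below is a version of the loop gain operator of Bamieh and Filo [6]. Replacing the delay by a second complex variable is classical for deterministic equations [12].

Sections 2 and 3 describe the model and its first two moments, and Sections 4 and 5 contain the main theorems. Section 6 treats distributed memory, where it turns out that Theorem 5.1 of [16] needs correction. We close with illustrations and a comparison of the criteria.

## 2. The probabilistic model

Let $B$ be a real $N$ by $N$ matrix with $I-B$ non-singular. We take $d=0$, so that $x^\nu$ is the error. At step $\nu\geq0$ a component $\ell_\nu$ and a delay $q_\nu\geq 0$ are drawn, with

$$\operatorname{Prob}(\ell_\nu=\ell)=p_\ell>0,\qquad \operatorname{Prob}(q_\nu=q)=s_q .$$

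All draws are independent. The shared memory iteration is

$$x^{\nu+1}=x^\nu+J_\nu(B\hat x^\nu-x^\nu),\qquad J_\nu=e_{\ell_\nu}e_{\ell_\nu}^{\mathrm T},\qquad \hat x^\nu=x^{\nu-q_\nu}, \tag{2.1}$$

with $x^\nu=x^0$ for $\nu<0$. We say that it *converges in mean square* if $E|x^\nu|^2\to0$ for every $x^0$. We take $x^0$ to be deterministic. By linearity, the convergence statements extend to any $x^0$ with finite variance that is independent of the draws.

Put $P=\operatorname{diag}(p_\ell)$ and $s(z)=\sum s_qz^q$, so that the expected delay is $s'(1)$. Define

$$M(z,\zeta)=I-z(I-P+\zeta PB),\qquad M(z)=M(z,s(z)).$$

We write $\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(e^{i\theta})\,d\theta$ for the mean over $|z|=1$. For any real symmetric $W$, possibly indefinite, we write $|v|_W^2=v^*Wv$. The diagonal part of a matrix $W$ is $\operatorname{diag}W$, and $B^{(2)}$ is the matrix with entries $b_{\ell m}^2$. Inequalities between Hermitian matrices refer to the semidefinite order. Constants denoted by $C$ depend only on $B$ and $P$.

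A linear map $\mathcal L$ on the real symmetric matrices is *positive* if it preserves positive semidefiniteness. Its adjoint in the trace inner product is $\mathcal L^*$. We use three standard facts about positive maps; see [7, Chapter 1].

- **(P1)** The spectral radius $\rho(\mathcal L)$ is an eigenvalue, with an eigenvector $\Sigma\geq0$.
- **(P2)** $\rho(\mathcal L)<1$ if and only if $W-\mathcal L^*W>0$ for some $W>0$.
- **(P3)** $\|\mathcal L\|$ is comparable to $\operatorname{tr}\mathcal L(I)$. Consequently, adding a positive map does not decrease $\rho(\mathcal L)$. Also, $\mathcal L\Sigma\geq\lambda\Sigma$ with $0\neq\Sigma\geq0$ implies $\rho(\mathcal L)\geq\lambda$.

## 3. The mean of the error and the noise

For a sequence $y$, put $\bar y^\nu=\sum_qs_qy^{\nu-q}$. Subtracting the conditional expectation in (2.1) gives

$$x^{\nu+1}=(I-P)x^\nu+PB\bar x^\nu+w^\nu,$$

where $w^\nu$ has mean zero given the draws before step $\nu$. In particular, the vectors $w^\nu$ are uncorrelated. Let $\mu^\nu=Ex^\nu$ and $\Sigma_\nu=E\,w^\nu(w^\nu)^{\mathrm T}$.

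Define $G_\nu=0$ for $\nu<0$, $G_0=I$, and $G_{\nu+1}=(I-P)G_\nu+PB\bar G_\nu$ for $\nu\geq 0$. Then $\sum G_\nu z^\nu=M(z)^{-1}$ near the origin, and

$$x^\nu=\mu^\nu+\sum_{j\geq0}G_{\nu-1-j}w^j, \tag{3.1}$$

$$E|x^\nu|^2=|\mu^\nu|^2+\sum_{j=0}^{\nu-1}\operatorname{tr}\big(G_{\nu-1-j}\Sigma_jG_{\nu-1-j}^{\mathrm T}\big). \tag{3.2}$$

**Lemma 3.1.** *Suppose $M(z)$ is non-singular for $|z|\leq1$, and let $\beta=\max_{|z|=1}\|M(z)^{-1}\|$. Then $\sum\|G_\nu\|<\infty$ and $\mu^\nu\to0$. If also $s'(1)<\infty$, then $\sum\nu\|G_\nu\|<\infty$ and*

$$\sum_{\nu\geq0}|\mu^\nu|^2\leq C\beta^2(1+s'(1))|x^0|^2 .$$

**Proof.** By Wiener's lemma, an absolutely convergent power series with no zero in the closed unit disk has an absolutely convergent reciprocal. Applied to $\det M(z)$, this gives $\sum\|G_\nu\|<\infty$. If $s'(1)<\infty$, the identity $(M^{-1})'=-M^{-1}M'M^{-1}$ gives $\sum\nu\|G_\nu\|<\infty$.

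With $\tau_\nu=\sum_{q>\nu}s_q$, the recursion for the mean yields

$$\sum_{\nu\geq0}\mu^\nu z^\nu=M(z)^{-1}\Big(I+zPB\sum_{\nu\geq0}\tau_\nu z^\nu\Big)x^0 .$$

Since $\tau_\nu\to0$, we have $\mu^\nu\to0$. The estimate follows from Parseval's relation and $\sum\tau_\nu^2\leq\sum\tau_\nu=s'(1)$. □

We next obtain a closed equation for the $\Sigma_\nu$. For a deterministic sequence $y$, let

$$Q_\nu[y]=\operatorname{Cov}\big(J_\nu(B\hat y^\nu-y^\nu)\big).$$

This matrix is quadratic in $(y^j)_{j\leq\nu}$, and

$$\operatorname{tr}Q_\nu[y]\leq C\Big(|y^\nu|^2+\sum_qs_q|y^{\nu-q}|^2\Big). \tag{3.3}$$

Define positive maps $\mathcal L_k$, $k\geq 0$, by $\mathcal L_k(vv^{\mathrm T})=Q_k[Gv]$, where $Gv$ is the sequence $(G_\nu v)$. Let $\mathcal U_0$ be the identity and $\mathcal U_{\nu+1}=\sum_{j=0}^\nu\mathcal L_{\nu-j}\mathcal U_j$.

**Lemma 3.2.** *For any bounded deterministic history $(x^\nu)_{\nu\leq0}$,*

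$$\Sigma_\nu=Q_\nu[\mu]+\sum_{j=0}^{\nu-1}\mathcal L_{\nu-1-j}\Sigma_j=\sum_{j=0}^{\nu}\mathcal U_{\nu-j}Q_j[\mu]. \tag{3.4}$$

*If $x^0=v$ and $x^\nu=0$ for $\nu<0$, then $\Sigma_\nu=\mathcal U_{\nu+1}(vv^{\mathrm T})$.*

**Proof.** Condition on the draws before step $\nu$. The conditional covariance of $w^\nu$ is $Q_\nu$ evaluated at the realized sequence $(x^j)_{j\leq\nu}$. Insert (3.1), which holds for any such history, and take expectations. The cross terms vanish because the $w^j$ are centered and uncorrelated. This gives the first equality, and iterating it gives the second.

For the special history, $\mu=Gv$, so $Q_\nu[\mu]=\mathcal L_\nu(vv^{\mathrm T})$. Thus $\Sigma_\nu$ and $\mathcal U_{\nu+1}(vv^{\mathrm T})$ satisfy the same recursion. □

For the rest of this section let $M(z)$ be non-singular for $|z|\leq1$. By (3.3) and Lemma 3.1 we may define

$$\mathcal L(t)=\sum_{k\geq0}t^{k+1}\mathcal L_k\quad(0\leq t\leq1),\qquad \mathcal L=\mathcal L(1).$$

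All terms are positive maps, so they may be rearranged to give

$$\mathcal U(t):=\sum_{\nu\geq0}t^\nu\mathcal U_\nu=\sum_{n\geq0}\mathcal L(t)^n, \tag{3.5}$$

where each series converges if the other does.

For a diagonal matrix $D$ and a symmetric matrix $Y$ with zero diagonal, define

$$\Gamma(D,Y)=\Big\langle M(z)^{-*}\big(D-B^{\mathrm T}DB+|1-z|^2Y\big)M(z)^{-1}\Big\rangle. \tag{3.6}$$

This matrix is real and symmetric, since $M(\bar z)=\overline{M(z)}$.

**Lemma 3.3.** *If $W=P^{-1}D+Y$, then $W-\mathcal L^*W=\Gamma(D,Y)$.*

**Proof.** Fix a real vector $v$ and let $y=Gv$. Then $v^{\mathrm T}(\mathcal L^*W)v=\sum_{\nu\geq0}\operatorname{tr}(WQ_\nu[y])$. The vector $\delta=J_\nu(B\hat y^\nu-y^\nu)$ has mean $y^{\nu+1}-y^\nu$ and at most one non-zero component. By linearity we may treat $Y$ and $D$ separately.

Let $W=Y$. Then $|\delta|_Y^2=0$, so $\operatorname{tr}(YQ_\nu[y])=-|y^{\nu+1}-y^\nu|_Y^2$. Since $y^0-y^{-1}=v$,

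$$v^{\mathrm T}(Y-\mathcal L^*Y)v=\sum_{\nu\geq0}|y^\nu-y^{\nu-1}|_Y^2 .$$

Let $W=P^{-1}D$. As $Q_\nu[y]$ is also the covariance of $y^\nu+\delta$,

$$\operatorname{tr}(WQ_\nu[y])=|y^\nu|_W^2-|y^\nu|_D^2+E|B\hat y^\nu|_D^2-|y^{\nu+1}|_W^2 .$$

Summing over $\nu$, we obtain

$$v^{\mathrm T}(W-\mathcal L^*W)v=\sum_{\nu\geq0}\big(|y^\nu|_D^2-E|B\hat y^\nu|_D^2\big). \tag{3.7}$$

Because $y$ vanishes at negative times, $\sum E|B\hat y^\nu|_D^2=\sum|By^\nu|_D^2$. Parseval's relation finishes the proof in both cases. □

## 4. Convergence for a given delay distribution

**Definition 4.1.** The *averaged weighting assumption* holds if $M(z)$ is non-singular for $|z|\leq1$ and there are a diagonal matrix $D$ and a symmetric matrix $Y$ with zero diagonal such that

$$P^{-1}D+Y>0\qquad\text{and}\qquad\Gamma(D,Y)>0. \tag{4.1}$$

The conditions (4.1) are two linear matrix inequalities of order $N$, however long the delays may be. By Lemma 3.3 and (P2), they are solvable if and only if $\rho(\mathcal L)<1$.

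**Theorem 4.1.** *Consider the shared memory model. If $s'(1)<\infty$, the following are equivalent:*

1. *the averaged weighting assumption holds;*
2. *$\sum_{\nu\geq0}E|x^\nu|^2<\infty$ for every $x^0$;*
3. *the iteration converges in mean square.*

*If $s'(1)=\infty$, then (1) still implies (3). In that case, whenever $Bx^0\neq0$, the sum in (2) is infinite and with probability 1 the error does not tend to zero.*

**Proof.** Assume (1), so that $\rho(\mathcal L)<1$. By (3.5) and (P3), $\sum\|\mathcal U_\nu\|<\infty$. By Lemma 3.1 and (3.3), $Q_\nu[\mu]$ tends to zero, and it is summable if $s'(1)<\infty$. Convolution with a summable sequence preserves each of these properties. They therefore pass to $\Sigma_\nu$ by (3.4), and then to $E|x^\nu|^2$ by (3.2). This proves (3), and also (2) when $s'(1)<\infty$. Clearly (2) implies (3).

Now assume (3) and $s'(1)<\infty$. The hypothesis concerns only constant histories, so we first transfer it to impulses. Write $x^\nu=X_\nu x^0$, and let $\Phi_\nu$ be the matrix solution of (2.1) with $\Phi_0=I$ and $\Phi_\nu=0$ for $\nu<0$. Let $X'_\nu$ and $\Phi'_\nu$ be the same matrices built from the draws at steps $1,2,\dots$. Since $X_1=I-J_0(I-B)$ and $X_\nu=I$ for $\nu\leq0$, linearity gives

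$$\Phi'_\nu J_0=(X'_\nu-X_{\nu+1})(I-B)^{-1}.$$

The matrices $\Phi'_\nu$ and $J_0$ are independent, so in the Frobenius norm

$$E\|\Phi'_\nu J_0\|_F^2=\sum_\ell p_\ell E|\Phi_\nu e_\ell|^2 .$$

It follows from (3) that

$$E\|\Phi_\nu\|_F^2\to0. \tag{4.2}$$

Next we show that $M(z)$ is non-singular. By (4.2), $G_\nu=E\Phi_\nu\to0$. Hence $M$ is non-singular in the open disk, and $\|M(tz)^{-1}\|=o(1/(1-t))$ as $t\uparrow1$ for $|z|=1$. Since $s'(1)<\infty$, $M$ is Lipschitz on the closed disk. If $M(z)v=0$ with $|z|=1$, then

$$v=M(tz)^{-1}\big(M(tz)-M(z)\big)v\to0,$$

and so $v=0$.

It remains to prove $\rho(\mathcal L)<1$. By the last statement of Lemma 3.2 and by (3.2), $\operatorname{tr}\mathcal U_\nu(I)\leq E\|\Phi_\nu\|_F^2\to0$. Thus (3.5) converges for $t<1$, and $\|\mathcal U(t)\|=o(1/(1-t))$. In particular $\rho(\mathcal L(t))<1$, so $\rho(\mathcal L)\leq1$.

Lemma 3.1 and (3.3) give $\sum k\|\mathcal L_k\|<\infty$, so $\|\mathcal L-\mathcal L(t)\|=O(1-t)$. If $\mathcal L\Sigma=\Sigma$, then

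$$\Sigma=\mathcal U(t)\big(\mathcal L-\mathcal L(t)\big)\Sigma\to0 .$$

Therefore 1 is not an eigenvalue, and (P1) gives $\rho(\mathcal L)<1$. This proves (1).

Finally, let $s'(1)=\infty$ and $(Bx^0)_\ell\neq0$. The events $\{\ell_\nu=\ell,\ q_\nu\geq\nu\}$ are independent, and their probabilities have an infinite sum. By the Borel–Cantelli lemma, $x_\ell^{\nu+1}=(Bx^0)_\ell$ infinitely often with probability 1. The sum in (2) must then be infinite, since a finite sum forces almost sure convergence to zero. □

For $B\neq0$, the conclusion of Strikwerda's theorem therefore holds if and only if the expected delay is finite and the averaged weighting assumption is satisfied.

## 5. Convergence for all delay distributions

A merit of (1.1) is that it does not involve the delays. We now weaken it while keeping this property. Throughout this section the memory is shared and $P$ is fixed. Call a real vector *2-sparse* if it has at most two non-zero components.

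**Definition 5.1.** The matrix $B$ satisfies the *pairwise weighting assumption* if $M(z,\zeta)$ is non-singular for $|z|\leq1$, $|\zeta|\leq1$, and there is a positive diagonal matrix $D$ such that

$$\Big\langle\min_{|\zeta|\leq1}\big(|M(z,\zeta)^{-1}v|_D^2-|BM(z,\zeta)^{-1}v|_D^2\big)\Big\rangle>0 \tag{5.1}$$

for every non-zero 2-sparse vector $v$.

We will use the factorization

$$M(z,\zeta)=A^{-1}(I-\zeta HB),\qquad A=(I-z(I-P))^{-1},\qquad H=zPA. \tag{5.2}$$

The matrices $A$ and $H$ are diagonal and analytic for $|z|\leq1$. The entries $zp_\ell/(1-z(1-p_\ell))$ of $H$ have modulus at most 1 there.

**Theorem 5.1.** *The weighting assumption implies the pairwise weighting assumption. Under the pairwise weighting assumption, the iteration converges in mean square for every delay distribution, and*

$$\sum_{\nu\geq0}E|x^\nu|^2\leq C(1+s'(1))|x^0|^2, \tag{5.3}$$

*where $C$ does not depend on the delay distribution.*

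**Proof.** Under (1.1), both $B$ and $\zeta HB$ are strict contractions in the norm $|\cdot|_D$. So $M(z,\zeta)$ is non-singular by (5.2), and the function averaged in (5.1) is positive.

Now assume the pairwise condition. By compactness, the left side of (5.1) is at least $\eta|v|^2$ for some $\eta>0$. Fix a delay distribution, and put $W=P^{-1}D$ and $\Gamma=\Gamma(D,0)$. Since $|s(z)|\leq1$, the matrix $M(z)$ is non-singular in the closed disk, and $v^{\mathrm T}\Gamma v\geq\eta|v|^2$ for 2-sparse $v$.

The matrix $Q_\nu[y]$ is the covariance of a vector $\delta$ with at most one non-zero component. If $\delta'$ is an independent copy, then

$$Q_\nu[y]=\tfrac12E(\delta-\delta')(\delta-\delta')^{\mathrm T},$$

and $\delta-\delta'$ is 2-sparse. In the terminology of [8], $Q_\nu[y]$ has factor width at most two. Hence

$$\operatorname{tr}(\Gamma Q_\nu[y])\geq\eta\operatorname{tr}Q_\nu[y],\qquad \operatorname{tr}(\Gamma\,\mathcal L\Sigma)\geq\eta\operatorname{tr}\mathcal L\Sigma\quad(\Sigma\geq0). \tag{5.4}$$

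Suppose $\rho=\rho(\mathcal L)>0$, and let $\Sigma$ be the eigenvector in (P1). By Lemma 3.3 and (5.4),

$$(1-\rho)\operatorname{tr}(W\Sigma)=\operatorname{tr}(\Gamma\Sigma)=\rho^{-1}\operatorname{tr}(\Gamma\,\mathcal L\Sigma)\geq\eta\operatorname{tr}\Sigma>0 .$$

So $\rho(\mathcal L)<1$, and Theorem 4.1 gives convergence.

For (5.3) we may assume $s'(1)<\infty$. The sums $\Sigma=\sum\Sigma_\nu$ and $Q=\sum Q_\nu[\mu]$ are then finite, and $\Sigma=Q+\mathcal L\Sigma$ by (3.4). Thus

$$\eta\operatorname{tr}\Sigma\leq\operatorname{tr}(\Gamma\Sigma)=\operatorname{tr}(WQ)\leq C\Big(\sum_{\nu\geq0}|\mu^\nu|^2+s'(1)|x^0|^2\Big),$$

by (5.4), Lemma 3.3 and (3.3). From (3.2), $\sum E|x^\nu|^2\leq\sum|\mu^\nu|^2+\beta^2\operatorname{tr}\Sigma$. Lemma 3.1 completes the proof, because $\beta\leq\max_{|z|,|\zeta|\leq1}\|M(z,\zeta)^{-1}\|$. □

For equal update probabilities there is a simpler sufficient condition.

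**Corollary 5.2.** *Let $P=I/N$ and $\rho(B)<1$. Suppose there is a positive diagonal $D$ such that, for every $|\lambda|\leq1$, the quadratic form of*

$$(I-\lambda B)^{-*}(D-B^{\mathrm T}DB)(I-\lambda B)^{-1} \tag{5.5}$$

*is positive on non-zero 2-sparse vectors. Then $B$ satisfies the pairwise weighting assumption.*

**Proof.** Here $A=a(z)I$ and $H=h(z)I$, with $a\neq0$ and $|h|\leq1$. Apply (5.2) with $\lambda=\zeta h(z)$. □

The weighting assumption requires all principal minors of (5.5) to be positive. The corollary shows that those of orders one and two suffice.

### 5.1. Necessity up to a factor of four

**Theorem 5.3.** *Suppose the iteration with matrix $B$ converges in mean square for every bounded delay distribution. Then $cB$ satisfies the pairwise weighting assumption for every real $c$ with $|c|\leq1/4$.*

To prove this we test the iteration with long constant delays, and with mixtures of these and widely spread delays. Put $R_k=B(HB)^kA$ and $\gamma_m=p_m(2-p_m)$, so that $\langle|A_{mm}|^2\rangle=1/\gamma_m$.

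**Lemma 5.4.** *Under the hypothesis of Theorem 5.3, $M(z,\zeta)$ is non-singular for $|z|\leq1$, $|\zeta|<1$. For $0\leq\sigma<1$, the matrix $K$ with entries*

$$K_{\ell m}=\gamma_m\sum_{k\geq0}\sigma^{2k}\big\langle|(R_k)_{\ell m}|^2\big\rangle$$

*is finite and satisfies $(1-\sigma^2)\rho(K)\leq1$. In particular, $\rho(B)\leq1$ and $\rho(B^{(2)})\leq1$.*

**Proof.** Theorem 4.1 for the constant delay $T$ shows that $M(z,z^T)$ is non-singular for $|z|\leq1$. Fix $z_0$ with $|z_0|=1$, and let $T\to\infty$ along a sequence with $z_0^T\to1$. The functions

$$\omega\mapsto\det M\big(z_0e^{-\omega/T},\,z_0^Te^{-\omega}\big)$$

have no zeros in $\operatorname{Re}\omega>0$, and they converge locally uniformly to $\det M(z_0,e^{-\omega})$. The limit is not identically zero, since $M(z_0,0)$ is non-singular. By Hurwitz's theorem it has no zeros there.

Thus $I-\zeta HB$ is non-singular for $|z|=1$, $|\zeta|<1$. Cauchy's estimate gives $\|(HB)^k\|=O(t^{-k})$ for each $0<t<1$, uniformly on $|z|=1$. By the maximum principle the same bound holds on $|z|\leq1$. This proves the first assertion, the finiteness of $K$, and the expansion

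$$BM(z,\zeta)^{-1}=\sum_{k\geq0}\zeta^kR_k\qquad(|\zeta|<1). \tag{5.6}$$

We next write $\mathcal L$ as an integral of positive maps. Let

$$\Psi(Z)=E(J_0-P)Z(J_0-P)=P\operatorname{diag}Z-PZP .$$

Conditioning on $\ell_\nu$ and putting $r^\nu=B\bar y^\nu-y^\nu$, we have

$$Q_\nu[y]=\Psi\big(r^\nu(r^\nu)^{\mathrm T}\big)+P\operatorname{diag}\operatorname{Cov}(B\hat y^\nu).$$

Take $y=Gv$, sum over $\nu$, and use Parseval's relation. The result is $\mathcal L=\langle\mathcal F(z,s(z))\rangle$, where

$$\mathcal F(z,\zeta)\Sigma=\operatorname{Re}\Psi\big((\zeta B-I)S(\zeta B-I)^*\big)+(1-|\zeta|^2)P\operatorname{diag}(BSB^{\mathrm T}) \tag{5.7}$$

and $S=M(z,\zeta)^{-1}\Sigma M(z,\zeta)^{-*}$. The real part is taken entrywise. Each $\mathcal F(z,\zeta)$ is a positive map, and $\mathcal F$ is continuous for $|z|=1$, $|\zeta|<1$.

Now consider the bounded delay distributions

$$s^{(T)}(z)=\sigma z^T+\frac{1-\sigma}{T}\big(1+z+\dots+z^{T-1}\big).$$

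For each of them $\rho(\mathcal L)<1$, by Theorem 4.1. By (P3), this stays true if the integral for $\mathcal L$ is restricted to $\varepsilon\leq\theta\leq2\pi-\varepsilon$. On this arc, $s^{(T)}(e^{i\theta})-\sigma e^{iT\theta}\to0$ uniformly. Moreover, for continuous $f$,

$$\int_\varepsilon^{2\pi-\varepsilon}f(e^{i\theta},e^{iT\theta})\,d\theta\ \to\ \frac1{2\pi}\int_\varepsilon^{2\pi-\varepsilon}\!\int_0^{2\pi}f(e^{i\theta},e^{i\phi})\,d\phi\,d\theta ,$$

as one checks first for trigonometric polynomials. Let $T\to\infty$ and then $\varepsilon\to0$. Continuity of the spectral radius gives

$$\rho(\mathcal L_\infty)\leq1,\qquad \mathcal L_\infty=\frac1{2\pi}\int_0^{2\pi}\big\langle\mathcal F(z,\sigma e^{i\phi})\big\rangle\,d\phi . \tag{5.8}$$

Put $\kappa=(1-\sigma^2)\rho(K)$. Let $u$ be a non-negative Perron vector of $K$, and take $\Sigma=\operatorname{diag}(\gamma_mu_m)$.

The function $(\zeta B-I)M(z,\zeta)^{-1}$ is analytic in $\zeta$ with constant term $-A$. Hence the $\phi$-average of $(\zeta B-I)S(\zeta B-I)^*$ is at least $A\Sigma A^*$, and $\langle A\Sigma A^*\rangle=\operatorname{diag}(u_\ell)$. The first term of (5.7) therefore contributes at least $\operatorname{diag}(p_\ell(1-p_\ell)u_\ell)$ to $\mathcal L_\infty\Sigma$. By (5.6), the second term contributes $(1-\sigma^2)\operatorname{diag}(p_\ell(Ku)_\ell)$. Altogether,

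$$\mathcal L_\infty\Sigma\geq\operatorname{diag}\big(p_\ell(1-p_\ell+\kappa)u_\ell\big)\geq\Big(\min_\ell\frac{1-p_\ell+\kappa}{2-p_\ell}\Big)\Sigma .$$

By (5.8) and (P3), $\kappa\leq1$.

The last statement of the lemma follows because $H(1)=I$, and $K=B^{(2)}$ when $\sigma=0$. □

**Proof of Theorem 5.3.** Replacing $B$ by $cB$ replaces $M(z,\zeta)$ by $M(z,c\zeta)$. This is non-singular for $|z|,|\zeta|\leq1$ by Lemma 5.4.

Take $\sigma=1/2$, so that $\rho(K)\leq4/3<7/5$. With $\mathbf 1$ the vector of ones, the vector $g=(\frac75I-K^{\mathrm T})^{-1}\mathbf 1$ is positive and satisfies $(K^{\mathrm T}g)_m\leq\frac75g_m$. Put $D=\operatorname{diag}(g_m)$.

Let $v\neq 0$ be 2-sparse, and set $x=M(z,c\zeta)^{-1}v$ and $y=cBx$. By (5.6) and two applications of the Cauchy–Schwarz inequality,

$$|y|_D^2\leq\frac1{16}\Big(\sum_k4^{-k}|R_kv|_D\Big)^2\leq\frac1{12}\sum_k4^{-k}|R_kv|_D^2\leq\frac16\sum_mv_m^2\sum_k4^{-k}|R_ke_m|_D^2 .$$

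The right side does not involve $\zeta$, so

$$\Big\langle\max_{|\zeta|\leq1}|y|_D^2\Big\rangle\leq\frac16\sum_m\frac{v_m^2(K^{\mathrm T}g)_m}{\gamma_m}\leq\frac7{30}\big\langle|Av|_D^2\big\rangle .$$

By (5.2), $Av=x-\zeta Hy$, whence $|Av|_D^2\leq2|x|_D^2+2|y|_D^2$. Thus $|x|_D^2-|y|_D^2\geq\frac12|Av|_D^2-2|y|_D^2$, and

$$\Big\langle\min_{|\zeta|\leq1}\big(|x|_D^2-|y|_D^2\big)\Big\rangle\geq\Big(\frac12-\frac7{15}\Big)\big\langle|Av|_D^2\big\rangle>0 .$$

This is (5.1) for $cB$. □

## 6. The distributed memory model

In the distributed memory model of [16], the vector read in (2.1) has components $\hat x_m^\nu=x_m^{\nu-q_{\nu,m}}$. The delays $q_{\nu,m}$ are independent, each with distribution $(s_q)$.

**Theorem 6.1.** *Theorem 4.1 holds for the distributed memory model if $B^{\mathrm T}DB$ in (3.6) is replaced by*

$$|s(z)|^2B^{\mathrm T}DB+\big(1-|s(z)|^2\big)\operatorname{diag}(B^{\mathrm T}DB). \tag{6.1}$$

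**Proof.** We still have $E\hat y^\nu=\bar y^\nu$ and $E|\hat y^\nu|^2=\sum_qs_q|y^{\nu-q}|^2$. So Section 3 is unchanged up to and including (3.7). Now

$$E|B\hat y^\nu|_D^2=|B\bar y^\nu|_D^2+\sum_m(B^{\mathrm T}DB)_{mm}\Big(\sum_qs_q(y_m^{\nu-q})^2-(\bar y_m^\nu)^2\Big).$$

Summation and Parseval's relation give Lemma 3.3 with (6.1).

The proof of Theorem 4.1 then applies without change, except for its last paragraph. There, choose $\ell,m,q$ with $b_{\ell m}x_m^0\neq0$ and $s_q>0$. With probability 1 there are infinitely many $\nu$ for which $\ell_\nu=\ell$, $q_{\nu,m}\geq\nu$, and $q_{\nu,k}=q$ for all $k\neq m$. At those steps

$$x_\ell^{\nu+1}-\sum_{k\neq m}b_{\ell k}x_k^{\nu-q}=b_{\ell m}x_m^0,$$

which rules out $x^\nu\to0$. □

Theorem 5.1 of [16] would give convergence for this model whenever $\rho(B^{(2)})<1$, $s'(1)<\infty$, and $M(z)$ is non-singular in the closed disk. Its derivation treats the components being read as independent random variables. For the iteration (2.1) they need not be independent, and these conditions do not suffice.

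To see this, take $s_0=1$, $P=I/2$, and

$$B=\begin{pmatrix}-0.9&0.4\\-0.9&0.4\end{pmatrix},\qquad Z=\begin{pmatrix}1&-0.2\\-0.2&1\end{pmatrix}.$$

Then $\rho(B^{(2)})=0.97$. The matrix $(I+B)/2$ has eigenvalues $1/2$ and $1/4$, so $M(z)$ is non-singular in the closed disk and $\mu^\nu\to0$. One step of the iteration maps the second moment matrix $Z$ to

$$\frac12\begin{pmatrix}1.114&0.58\\0.58&1\end{pmatrix}+\frac12\begin{pmatrix}1&-0.98\\-0.98&1.114\end{pmatrix}=Z+0.057\,I\geq1.04\,Z .$$

The one-step map is positive, so the variance is unbounded for some $x^0$.

## 7. Illustrations

In this section the memory is shared and $P=I/N$. We first show that Theorem 5.3 fails for the weighting assumption, with any constant independent of $N$.

**Theorem 7.1.** *For every even $N$ there is a matrix $B$ that satisfies the pairwise weighting assumption, while $cB$ violates (1.1) for all $c\geq3/\sqrt N$.*

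**Proof.** Let $u$ have $N/2$ entries equal to $1$ and $N/2$ equal to $-1$, and let $B=\mathbf 1u^{\mathrm T}/(3\sqrt N)$. Then $B^2=0$. For 2-sparse $v\neq0$ we have $|Bv|\leq\frac{\sqrt2}3|v|<\frac12|v|$. So for $|\lambda|\leq 1$ the vector $x=(I-\lambda B)^{-1}v=v+\lambda Bv$ satisfies $|x|>|Bv|=|Bx|$. Corollary 5.2 applies with $D=I$.

On the other hand, $|Bu|_D=\frac{\sqrt N}3|u|_D$ for every positive diagonal $D$. □

The experiments in [16] use matrices with independent uniform entries. For large matrices of this kind the factor of 4 disappears.

**Theorem 7.2.** *Fix $r>0$. Let $B$ have independent entries with mean 0 and variance $r^2/N$, all normal or all uniform on an interval. The following statements hold with probability tending to 1 as $N\to\infty$.*

1. *If $r<1$, then $B$ satisfies the pairwise weighting assumption, so the iteration converges in mean square for all delay distributions.*
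2. *If $r>1$, mean square convergence fails for some bounded delay distribution.*
3. *If $r>1/2$, then $B$ violates the weighting assumption.*

**Proof.** Expectations in this proof are over $B$. We use three published facts, with $k$ fixed in the first two.

- With probability tending to 1, $\|B^k\|\leq(k+1)r^k+\varepsilon$ for each fixed $\varepsilon>0$ (Bai and Yin [5]).
- $N^{-1}E\operatorname{tr}(B^{\mathrm T}B)^k\to c_kr^{2k}$, where $c_k=\frac1{k+1}\binom{2k}k$ (see [4, Chapter 3]).
- An $L$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2/(2L^2)}$ (see [14]).

Let $F(B)$ be a fixed product of factors $B$ and $B^{\mathrm T}$. The law of $B$ is invariant under conjugation by signed permutation matrices, so $EF(B)$ is a multiple of $I$. We claim that

$$\max_{\ell,m}\big|F(B)_{\ell m}-EF(B)_{\ell m}\big|\to0\quad\text{in probability}. \tag{7.1}$$

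For either distribution, $B$ is the image of a standard Gaussian vector under a map with Lipschitz constant $O(N^{-1/2})$ in the Frobenius norm. Let $\pi$ be the nearest point projection onto the convex set $\{\|B\|\leq3r\}$. Each entry of $F(\pi B)$ is an $O(N^{-1/2})$-Lipschitz function of the Gaussian vector. Concentration and a union bound give (7.1) for $F(\pi B)$.

By the first fact, $\operatorname{Prob}(\pi B\neq B)\to0$. Concentration then shows that each moment of $\|B\|$ is bounded in $N$. Hence $E\|F(B)-F(\pi B)\|\to0$ by the Cauchy–Schwarz inequality, and (7.1) follows.

We also need the limit

$$E\big((B^j)^{\mathrm T}B^k\big)_{11}\to\delta_{jk}r^{2k}. \tag{7.2}$$

The left side is a sum over pairs of directed walks of lengths $j$ and $k$ that start at 1 and have a common endpoint. Each term is $O(N^{-(j+k)/2})$, and it vanishes unless every directed edge that occurs is used at least twice. Thus only pairs with $(j+k)/2$ vertices besides 1 contribute in the limit. Their edges form a tree, and each edge is used exactly twice. A directed walk in such a tree cannot repeat an edge, so the two walks are the same simple path. There are $(1+o(1))N^k$ such paths, each contributing $(r^2/N)^k$. This proves (7.2).

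Let $r<1$, and choose $k_0$ with $(k_0+1)r^{k_0}<1/2$. With probability tending to 1, $\|B\|\leq3$ and $\|B^{k_0}\|\leq1/2$. Then $\rho(B)<1$, and $\|B^k\|$ decays geometrically with constants independent of $N$. For $D=I$, the matrix (5.5) equals

$$\sum_{j,k\geq0}\bar\lambda^j\lambda^k\big((B^j)^{\mathrm T}B^k-(B^{j+1})^{\mathrm T}B^{k+1}\big).$$

We may truncate this series uniformly in $N$ and $|\lambda|\leq1$, and apply (7.1) and (7.2) to the remaining terms. The entries of (5.5) therefore differ from those of

$$\frac{1-r^2}{1-r^2|\lambda|^2}\,I$$

by an amount that tends to zero in probability, uniformly in the entry and in $\lambda$. Corollary 5.2 gives (1).

The row sums of $B^{(2)}$ are the diagonal entries of $BB^{\mathrm T}$, which tend uniformly to $r^2$ by (7.1). For $r>1$ this gives $\rho(B^{(2)})>1$, and Lemma 5.4 gives (2).

Let $r>1/2$. Since $c_{k+1}/c_k\to4$, there is a $k$ with $r^2c_{k+1}>c_k$. Put $Z=(B^{\mathrm T}B)^k\geq0$. By (7.1), with probability tending to 1 each diagonal entry of $BZB^{\mathrm T}=(BB^{\mathrm T})^{k+1}$ exceeds the corresponding entry of $Z$. Then $\operatorname{tr}\big((D-B^{\mathrm T}DB)Z\big)<0$ for every positive diagonal $D$, which proves (3). □

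For these matrices $\rho(B)\to r$ in probability, by [5] and the circular law [4]. So the threshold for convergence under all delay distributions is that of the synchronous method. The weighting assumption covers at most half of this range.

## 8. Comparison of the criteria

For shared memory and any fixed $P$, the conditions are related as follows. The first implication is Theorem 8.2 of [16].

$$\begin{array}{ccccc}
\rho(|B|)<1&\Rightarrow&B^{\mathrm T}DB<D&\Rightarrow&\text{pairwise weighting for }B\\
&&&&\Downarrow\\
&&\rho(B)\leq1,\ \rho(B^{(2)})\leq1&\Leftarrow&\text{mean square convergence for all }s\\
&&&&\Downarrow\\
&&&&\text{pairwise weighting for }B/4 .
\end{array}$$

Theorems 7.1 and 7.2 show that the second implication in the top row cannot be reversed. The two memory models coincide when there is no delay. The example in Section 6 therefore shows that $\rho(B)<1$ and $\rho(B^{(2)})<1$ together are not sufficient in either model.

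## 9. Conclusions

For independent delays with finite mean, an averaged form of the weighting assumption decides mean square convergence, with either shared or distributed memory. Under this assumption, an infinite expected delay still permits mean square convergence, but it prevents almost sure convergence unless $Bx^0=0$.

When the delay distribution is unknown and memory is shared, the pairwise weighting assumption describes the convergent matrices to within a factor of 4. We do not claim that this constant is the best possible, and an exact criterion free of the delay distribution remains open. All of our results rely on the independence of the components and delays.
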